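\documentclass{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\bigskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A sharp memory threshold in the mirror game}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
In the mirror game two players alternately name numbers from $\{1,\ldots,2N\}$, Alice first, and whoever repeats a number loses. Bob can avoid losing with logarithmic memory. Feige showed that $O((\log N)^3)$ bits suffice for Alice with high probability, if she is given a secret random list of matched pairs and is not charged for storing it.

We determine how much memory Alice needs when she is charged for all the randomness that she stores and Bob has $m$ bits of memory. For nonuniform strategies with private coins and private memory, and for $(\log N)^3 \ll m \ll N$, the answer is $(1+o(1))m$. The main part is the lower bound. If $\log N \ll s \ll N$, then every randomized strategy for Alice with $s$ bits loses with probability at least $1-\frac1N$ to some deterministic strategy for Bob with $(1+o(1))s$ bits.
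\end{abstract}

\section{Introduction}

The {\em mirror game} of Garg and Schneider~\cite{GS} has $N$ rounds. In each round Alice declares a number from $\{1,\ldots,2N\}$, and then Bob does. The first player to repeat a number loses, and if nobody does, the game is tied. Bob never loses if he fixes a perfect matching on the numbers and answers each number with its partner. This is called a {\em mirror strategy}, and it takes $O(\log N)$ bits of memory. In contrast, a deterministic Alice who never loses needs $\Omega(N)$ bits~\cite{GS}.

Secret randomness that is stored for free changes the picture. With oracle access to a random matching, Alice can tie with probability $1-O(\frac1N)$ using $\tilde O(\sqrt N)$ bits~\cite{GS}. Feige~\cite{F} reduced this to $O((\log N)^3)$ bits when the matching is given as a randomly ordered list of pairs. Menuhin and Naor~\cite{MeN} replaced the oracle by a long random string or, if Bob runs in polynomial time, by a cryptographic assumption. On the negative side, Magen and Naor~\cite{MaN} proved a linear lower bound for a randomized Alice whose memory is visible to Bob. The case of private memory and no oracle is left open in~\cite{GS,MaN}, and is discussed also in~\cite{CS}.

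In both lower bounds Bob uses linear memory, however small Alice's memory is. Garg and Schneider ask whether a deterministic player with little memory can be beaten with little memory (open problem~2 in~\cite{GS}), and Magen and Naor ask what happens when both memories are limited. Adversaries with bounded memory have since been studied in robust streaming~\cite{BOS}. In the mirror game such an adversary has a special difficulty. He cannot remember which numbers were declared, and yet his attack must not repeat any of them. We show that a slight advantage in memory is nevertheless enough for Bob, even against private randomness, and that a slight advantage is enough for Alice too.

A {\em strategy with $s$ bits} has at most $2^s$ states, and starts in a possibly random state. When the opponent declares a number, the player moves to a new state. On his or her own turn, the player declares a number and moves to a new state. These choices are drawn from distributions that may depend arbitrarily on the round, on the current state and, in the first case, on the number just heard. Strategies are thus nonuniform (``weakly computable'' in the terminology of~\cite{GS}). Neither player sees the other's state or coins. We write $\log$ for the binary logarithm.

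\begin{theorem}
\label{thm:main}
There is a constant $c>0$ such that the following hold for all $N\ge2$.
\begin{enumerate}
\item Let $0<\delta\le\frac12$, and suppose that $r=s+\log(N/\delta)$ is at most $cN$. For every strategy for Alice with $s$ bits there is a deterministic strategy for Bob with
\[
s+O\left(\frac{r}{\log(N/r)}+\log\frac N\delta\right)
\]
bits that never repeats a number and wins with probability at least $1-\delta$.
\item For every $m$, Alice has a strategy with $m+O((\log N)^3)$ bits that loses with probability at most $\frac2N$ against every strategy for Bob with $m$ bits.
\end{enumerate}
\end{theorem}

Suppose that $(\log N)^3=o(m)$ and $m=o(N)$, fix $\gamma>0$, and let $N$ be large. With $(1+\gamma)m$ bits, Alice can hold every $m$-bit Bob to a winning probability of $\frac2N$. With $(1-\gamma)m$ bits, she loses to some $m$-bit Bob with probability at least $1-\frac1N$. At the top of its range, part~1 also covers the case of an unbounded Bob. Against him, an Alice with private memory of at most $cN/3$ bits can guarantee a tie only with probability $2^{-\Omega(N)}$.

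Part~2 follows quickly from Feige's theorem, and the work is in part~1. Bob plays a short opening and then commits to a mirror strategy, with a matching that depends on the set $S$ of numbers declared in the opening. If Alice is unlikely to survive a random opponent from $S$, then a random matching beats her. We show that nearly all the other sets $S$ can be arranged in very large groups, such that one matching serves a whole group. Bob's answers then tell Alice nothing about which member of the group occurred, and she has too few states to remember it.

Opening with many possible sets and then hiding the true set among decoys is also the plan of~\cite{GS,MaN}. There the decoys come from the Oddtown theorem and depend on Alice's state. Ours do not depend on her state. They come from a structural consequence of surviving a random opponent (Lemma~\ref{lem:main}).

\section{Proof of the main theorem}

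Let $n=2N$ and $[n]=\{1,\ldots,n\}$. A {\em position of order $k$} is a set of $2k$ numbers, thought of as those declared in the first $k$ rounds. A perfect matching of $[n]$ {\em closes} a position $S$ if $S$ is a union of its pairs. Starting from $S$, Bob can safely follow the mirror strategy of any matching that closes $S$. {\em Random Bob} always declares a uniformly random undeclared number. His play from $S$ is distributed exactly as the mirror strategy of a uniformly random matching that closes $S$.

\subsection{Blind strategies}

\begin{definition}
A {\em blind strategy} of order $k$ is a randomized rule, with unlimited memory, for Alice's moves in the last $N-k$ rounds. It sees only the numbers declared in these rounds (the {\em transcript}), and it never repeats one of them. For a position $S$ of order $k$, we write $\sigma(S)$ for the probability that it ties against random Bob, starting from $S$.
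\end{definition}

Fix a blind strategy. Let $Q$ be the distribution of the transcript when there is no position at all, and Bob chooses uniformly among the numbers that are not yet in the transcript. In round $i$ of the transcript he has $n-2i+1$ choices, whereas from a position of order $k$ he has $2k$ fewer. Hence a transcript $\tau$ of $t$ rounds that avoids $S$ occurs in the game from $S$ with probability
\begin{equation}
\label{eq:like}
Q(\tau)\prod_{i=1}^{t}\frac{n-2i+1}{n-2k-2i+1}
=Q(\tau)\prod_{i=1}^{k}\frac{n-2i+1}{n-2t-2i+1}.
\end{equation}
Also, if $\tau$ has $t$ rounds and avoids a set $K$, then by considering Bob's moves alone,
\begin{equation}
\label{eq:avoid}
Q(\mbox{rounds $t+1,\ldots,t'$ avoid $K$}\mid\tau)
\le\exp\Big(-|K|\sum_{i=t+1}^{t'}\frac1{n-2i+1}\Big).
\end{equation}

\begin{lemma}
\label{lem:count}
Every blind strategy of order $k\ge1$ satisfies $\sum_S\sigma(S)\le(en/k)^k$.
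\end{lemma}

\begin{proof}
A transcript of $N-k$ rounds avoids exactly one position of order $k$. By~(\ref{eq:like}), the sum equals $\prod_{i=1}^k\frac{n-2i+1}{2k-2i+1}\le n^k/k!\le (en/k)^k$.
\end{proof}

\subsection{Functions that are rarely large on two disjoint sets}

We need a weak stability version of the Erd\H{o}s--Ko--Rado theorem. The spectral computation follows Friedgut~\cite{Fr}, and the conclusion is in the spirit of~\cite{FKN}. A {\em $p$-random pair} $(J,J')$ of disjoint subsets of $[k]$ is formed by putting each element, independently, in $J$ with probability $p$, in $J'$ with probability $p$, and in neither set otherwise.

\begin{lemma}
\label{lem:ekr}
Let $0<p\le10^{-3}$, let $(J,J')$ be a $p$-random pair, and let $F$ map subsets of $[k]$ to $[0,1]$. Put $\alpha=\E F(J)$, and suppose that $\E[F(J)F(J')]\le p^4$. Then $\alpha\le1.01p$. If moreover $\alpha\ge p/2$, then there is an $i\in[k]$ with
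\[
\Pr\left[i\notin J\mbox{ and }F(J\cup\{i\})-F(J)\ge\tfrac1{12}\right]\ge\tfrac1{13}.
\]
\end{lemma}

\begin{proof}
Let $x_i$ be the indicator of $i\in J$. Expand $F$ in the orthonormal basis of products of the functions $(x_i-p)/\sqrt{p(1-p)}$, and let $w_d$ be the sum of the squared coefficients of degree $d$. Then $w_0=\alpha^2$ and $\sum_dw_d=\E F^2\le\alpha$. The indicators of $i\in J$ and $i\in J'$ have correlation $-\rho$, where $\rho=p/(1-p)$. Therefore
\[
p^4\ge\E[F(J)F(J')]=\sum_d(-\rho)^dw_d.
\]
The right hand side is at least $\alpha^2-\rho\alpha$, so $\alpha\le\rho+p^2\le1.01p$. It is also at least $\alpha^2-\rho w_1-\rho^3\alpha$. When $\alpha\ge p/2$, this gives $w_1\ge\alpha(\frac{1-p}2-\rho^2-2p^2)\ge\alpha/3$.

The degree one part of $F$ is $\ell=\sum_iv_i(x_i-p)$, where
\[
v_i=\E[F(J\cup\{i\})-F(J)\mid i\notin J].
\]
Let $v=\max_i|v_i|$. By independence, $\E\ell^4\le3w_1^2+v^2w_1$. By H\"older's inequality,
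\[
w_1^4=(\E[F\ell])^4\le\alpha^3w_1(3w_1+v^2).
\]
Hence $v^2\ge\frac1{27}-3.03p\ge\frac1{36}$. Every $v_i$ is at least $-\alpha/(1-p)>-\frac16$, so some $v_i$ is at least $\frac16$. For this $i$, given that $i\notin J$, the difference $F(J\cup\{i\})-F(J)$ is at least $\frac1{12}$ with probability at least $\frac1{12}$. Finally, $\frac{1-p}{12}\ge\frac1{13}$.
\end{proof}

\subsection{Surviving random Bob requires a common matching}

A family of positions {\em covers} a tuple $T=(u_1,\ldots,u_k)\in[n]^k$ if one of its members contains all the entries of $T$.

\begin{lemma}
\label{lem:main}
There are constants $\eps>0$ and $c_0$ with the following property. Suppose that $k\ge c_0$ and $L=\ln(n/k)\ge c_0$, and put $D=\eps kL$. Let $\cF$ be a family of positions of order $k$ such that
\begin{enumerate}
\item[(a)] some blind strategy has $\sigma(S)\ge e^{-D}$ for all $S\in\cF$, and
\item[(b)] $\cF$ covers at least an $e^{-D}$ fraction of $[n]^k$.
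\end{enumerate}
Then some perfect matching closes at least $e^{kL/1000}$ members of $\cF$.
\end{lemma}

The idea is as follows. In a tied game, every round excludes two possible values for each entry of a tuple hidden in $S$, but only Bob's move carries information about $S$. This is possible only if each entry accounts for two members of $S$. Steps~1 and~2 prove this for large sets of entries, Step~3 passes to single entries, and Steps~4 and~5 construct the matching. Resampling part of a tuple is familiar from direct product testing~\cite{IKW}, and conditionally independent copies are a standard tool for entropy inequalities~\cite{ZY}.

\medskip

\begin{proof}
Let $\theta=10^{-4}$. Constants in the $O(\cdot)$ notation are absolute, and in particular do not depend on $\eps$. We take $\eps$ sufficiently small, and then $c_0$ sufficiently large in terms of $\eps$. In particular $k\le2k/\eps\le D$. Entropy is measured in nats. We repeatedly use Gibbs' inequality, which says that $\E_P\ln(P/\nu)\ge0$ if $P$ is a distribution and $\nu$ is a measure of total mass at most~1.

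For every covered tuple $T$ fix a member $S(T)\in\cF$ that contains its entries, in a way that does not depend on the order of the entries. Choose $T$ uniformly among the covered tuples and let $S=S(T)$. Given $T$, draw a game between the blind strategy and random Bob from $S$, conditioned on a tie. Let $P$ denote the resulting joint distribution. It is invariant under permuting the entries of $T$.

Choose $t_1<t_2$ so that the numbers $n_1=n-2t_1$ and $n_2=n-2t_2$ satisfy
\[
\lambda_1:=\ln(n/n_1)\in[\theta L,2\theta L],\qquad
\lambda_2:=\ln(n_1/n_2)\in[\theta L,2\theta L].
\]
Then $n_2\ge4k$. Let $\tau$ consist of rounds $1,\ldots,t_1$ of the transcript (stage~1), and let $\tau'$ consist of rounds $t_1+1,\ldots,t_2$ (stage~2). For $a=1,2$, with $i$ ranging over the rounds of stage $a$, let
\[
\Lambda_a=\prod_i\frac{n-2i+1}{n-2k-2i+1},\qquad \kappa_a=\sum_i\frac1{n-2i+1}.
\]
Cancelling as in~(\ref{eq:like}) gives $\Lambda_a\le(2e^{\lambda_a})^k$, so $\ln\Lambda_a\le k\lambda_a+D$. Comparison with an integral gives $\kappa_a\ge\lambda_a/2-1$. By~(\ref{eq:like}) and~(a),
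\begin{equation}
\label{eq:dens}
P(\tau\mid T)\le e^D\Lambda_1Q(\tau),\qquad
P(\tau,\tau'\mid T)\le e^D\Lambda_1\Lambda_2Q(\tau,\tau').
\end{equation}
It follows that $I(T;\tau)\le\E\ln\frac{P(\tau\mid T)}{Q(\tau)}\le k\lambda_1+2D$. Since $H(T)\ge k\ln n-D$ by~(b),
\begin{equation}
\label{eq:ent}
H(T\mid\tau)\ge k\ln n_1-3D.
\end{equation}
For $J\subseteq[k]$ write $T_J=(u_i)_{i\in J}$. Every entry of $T$ is one of the $n_1$ numbers missing from $\tau$. So for disjoint $J$ and $J'$, inequality~(\ref{eq:ent}) implies
\begin{equation}
\label{eq:ent2}
H(T\mid\tau,T_J)\ge(k-|J|)\ln n_1-3D,\qquad I(T_J;T_{J'}\mid\tau)\le3D.
\end{equation}
Let $\one_S$ be the indicator vector of $S$, and let $q_J=\E[\one_S\mid\tau,T_J]$. This random vector lies in $[0,1]^n$, and its coordinates sum to $2k$.

\medskip\noindent
{\em Step 1: a set of entries predicts twice as many members of $S$.} We show that for every $J$,
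\begin{equation}
\label{eq:A}
\E\langle\one_S,q_J\rangle\ge2|J|-O(\eps k).
\end{equation}
Let $T'$ be a copy of $T$ that is conditionally independent of $T$ given $(\tau,T_J)$, and let $S'=S(T')$. Then $\E\langle\one_S,q_J\rangle=\E|S\cap S'|$, and $\tau$ avoids $S\cup S'$. On triples in which $T,T'$ are covered, $T'_J=T_J$, and $\tau$ avoids $S\cup S'$, define
\[
\nu(T,\tau,T')=P(T)\,n^{-(k-|J|)}\,Q(\tau)\,e^{\kappa_1|S\cup S'|}.
\]
By~(\ref{eq:avoid}), the total mass of $\nu$ is at most~1. The true probability of a triple is $P(T)P(\tau\mid T)P(T'\mid\tau,T_J)$. Gibbs' inequality, (\ref{eq:dens}) and~(\ref{eq:ent2}) give
\begin{align*}
\kappa_1\E|S\cup S'|
&\le\E\ln\frac{P(\tau\mid T)}{Q(\tau)}+(k-|J|)\ln n-H(T\mid\tau,T_J)\\
&\le(2k-|J|)\lambda_1+5D.
\end{align*}
As $\kappa_1\ge\lambda_1/2-1$ and $|S\cup S'|\le4k$, we get $\E|S\cup S'|\le4k-2|J|+18D/\lambda_1$. This proves~(\ref{eq:A}), because $|S\cap S'|=4k-|S\cup S'|$ and $D/\lambda_1\le\eps k/\theta$.

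\medskip\noindent
{\em Step 2: disjoint sets of entries predict different members of $S$.} We show that for disjoint $J$ and $J'$,
\begin{equation}
\label{eq:B}
\E\langle q_J,q_{J'}\rangle=O(\eps k).
\end{equation}
Draw $Z$ from the distribution of $T_{J'}$ given $(\tau,T_J)$, conditionally independently of $(T,\tau')$. The vector $q_{J'}$ is a function of $(\tau,T_{J'})$. Let $g$ be the value of the same function at $(\tau,Z)$. Then
\[
\E\langle q_J,q_{J'}\rangle=\E\langle q_J,g\rangle=\E\langle\one_S,g\rangle\le\E|K|+2\eps k,
\]
where $K=\{z\in S:g(z)\ge\eps\}$. We use stage~2 to bound $\E|K|$.

Let $W=(\tau,Z,K)$. At most $2k/\eps$ numbers have $g(z)\ge\eps$, so $H(K\mid\tau,Z)\le D$. Also $I(T;Z\mid\tau)=I(T_J;T_{J'}\mid\tau)\le3D$. By~(\ref{eq:ent}), $H(T\mid W)\ge k\ln n_1-7D$. Since $H(T\mid W,\tau')\le k\ln n_2$, we have
\[
I(T;\tau'\mid W)\ge k\lambda_2-7D.
\]
On the other hand, $P(\tau'\mid T,W)=P(\tau'\mid T,\tau)$. By~(\ref{eq:avoid}), the weights $Q(\tau'\mid\tau)e^{\kappa_2|K|}$, taken over those $\tau'$ that avoid $K$, sum to at most~1. By Gibbs' inequality,
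\begin{align*}
I(T;\tau'\mid W)+\kappa_2\E|K|
&\le\E\ln\frac{P(\tau'\mid T,\tau)}{Q(\tau'\mid\tau)}\\
&=\E\ln\frac{P(\tau,\tau'\mid T)}{\Lambda_1Q(\tau,\tau')}-\E\ln\frac{P(\tau\mid T)}{\Lambda_1Q(\tau)}.
\end{align*}
In the last line, the first expectation is at most $k\lambda_2+2D$ by~(\ref{eq:dens}). The second is nonnegative, because by~(\ref{eq:like}) the weights $\Lambda_1Q(\tau)$, taken over those $\tau$ that avoid $S$, sum to at most~1. Therefore $\kappa_2\E|K|\le9D$. This gives $\E|K|=O(\eps k)$ and proves~(\ref{eq:B}).

\medskip\noindent
{\em Step 3: single entries predict members of $S$.} Now let $(J,J')$ be a $p$-random pair, independent of $(T,\tau)$. To choose $p$, consider the polynomial $\phi(p)=\E\|q_J\|_2^2$, whose values lie in $[0,2k]$. By the orthogonality property of conditional expectations,
\[
\phi'(p)=\sum_i\E\big[\|q_{J\cup\{i\}}\|_2^2-\|q_{J\setminus\{i\}}\|_2^2\big]
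=\sum_i\E\|q_{J\cup\{i\}}-q_{J\setminus\{i\}}\|_2^2.
\]
Fix $p\in[\theta,2\theta]$ with $\phi'(p)\le2k/\theta$.

Call $(\tau,J,T_J)$ the {\em context}. Given the context and $i\notin J$, the vector $q_{J\cup\{i\}}$ is a function of $u_i$, and by symmetry it is the same function for all $i\notin J$. Let $\Gamma(u)$ be the set of $z\in[n]$ for which $q_{J\cup\{i\}}(z)-q_J(z)\ge\frac1{12}$ when $u_i=u$. (If the context excludes the value $u$, let $\Gamma(u)$ be empty.) The map $\Gamma$ is determined by the context, and
\begin{equation}
\label{eq:gamma}
\E\sum_{i\notin J}|\Gamma(u_i)|\le144\,\phi'(p)=O(k).
\end{equation}
Let $Y$ be the set of members of $S$ that lie in $\bigcup_{i\notin J}\Gamma(u_i)$ and are not entries of $T$. We claim that $\E|Y|\ge0.06k$.

Choose $z$ uniformly from $S$. Each outcome of $(T,\tau,z)$ defines a function $F(J)=q_J(z)$. Put $\alpha=\E_JF(J)$ and $\beta=\E_{J,J'}[F(J)F(J')]$. By~(\ref{eq:A}), $\E\alpha\ge p-O(\eps)$. By~(\ref{eq:B}) and Markov's inequality, $\Pr[\beta>p^4]=O(\eps)$. Let $\pi$ be the probability that $\beta\le p^4$ and $\alpha\ge p/2$. The first assertion of Lemma~\ref{lem:ekr} gives
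\[
p-O(\eps)\le1.01p\,\pi+\frac p2(1-\pi)+O(\eps),
\]
so $\pi\ge0.9$. The number $z$ is an entry of $T$ with probability at most $\frac12$. Thus with probability at least $0.4$, the second assertion of Lemma~\ref{lem:ekr} applies and $z$ is not an entry. For each such outcome, $z\in Y$ with probability at least $\frac1{13}$ over $J$. Hence $\E|Y|\ge2k\cdot0.4/13\ge0.06k$, as claimed.

Call an outcome $(T,\tau,J)$ of positive probability {\em good} if
\[
|Y|\ge k/20,\qquad\sum_{i\notin J}|\Gamma(u_i)|\le kL,\qquad|J|\le3\theta k.
\]
Since $|Y|\le2k$, the first condition holds with probability at least $\frac1{200}$. The second fails with probability $O(1/L)$ by~(\ref{eq:gamma}), and the third fails with probability $O(1/k)$ by Chebyshev's inequality. So the outcome is good with probability at least $\frac1{300}$.

\medskip\noindent
{\em Step 4: one sparse graph for many positions.} By~(b) and~(\ref{eq:dens}),
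\[
P(T,\tau)\le e^{3D+2\theta kL}\,n^{-k}Q(\tau).
\]
So if $J$, a uniform $T\in[n]^k$, and $\tau\sim Q$ are drawn independently, they form a good outcome with probability at least $e^{-3D-2\theta kL}/300$. Fix a context for which at least this fraction of the $n^{k-|J|}$ completions of $T_J$ are good. This also fixes $\Gamma$. A given position equals $S(T)$ for at most $(2k)^{k-|J|}$ completions. Hence the number of distinct positions that arise from good completions is at least
\[
(n/2k)^{(1-3\theta)k}\,e^{-3D-2\theta kL}/300\ge e^{(1-6\theta)kL}.
\]

Let $\Delta=e^{0.1L}$. Call a number $u$ {\em heavy} if $|\Gamma(u)|\ge\Delta$, and {\em light} otherwise. In a good completion, the set $B$ of heavy numbers among $(u_i)_{i\notin J}$ has size at most $kL/\Delta\le\theta k$. There are at most $(en/\theta k)^{\theta k}\le e^{2\theta kL}$ sets of such size. So we can fix $B$, and a family $\cF'\subseteq\cF$ with
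\begin{equation}
\label{eq:size}
|\cF'|\ge e^{(1-8\theta)kL},
\end{equation}
such that every member of $\cF'$ arises from a good completion with this $B$. The set $U=\bigcup_{u\in B}\Gamma(u)$ has size at most $kL$.

Let $G_0$ be the graph on $[n]$ that is the union of the cliques on $\Gamma(u)\cup\{u\}$, over all light $u$. Its degrees sum to at most $2n\Delta^2$. Let $d=\lceil e^{0.7L}\rceil$, and let $X$ consist of $U$ and of the vertices whose degree in $G_0$ exceeds $d$. Split $X$ into $\lceil|X|/d\rceil$ blocks of size at most $d$. The number of blocks is at most
\[
\frac{kL}d+\frac{2n\Delta^2}{d^2}+1\le kLe^{-0.7L}+2ke^{-0.2L}+1\le\frac k{200}.
\]
Let $G$ consist of the edges of $G_0$ that do not touch $X$, together with a clique on each block. Its maximum degree is at most $d$.

We claim that every $S\in\cF'$ contains $h=\lceil k/100\rceil$ disjoint edges of $G$. Take its good completion $T$ and the corresponding set $Y$. Assign each $z\in Y\setminus U$ to one light number $u$ that is an entry of $T$ and has $z\in\Gamma(u)$. For each $u$, split the numbers assigned to it into pairs, adding $u$ itself if their count is odd. These pairs are edges of $G_0$. Together with the singletons of $Y\cap U$ they form at least $|Y|/2\ge k/40$ subsets of $S$, which are disjoint because $Y$ contains no entry of $T$. Each of these subsets that misses $X$ is an edge of $G$. From each of the others choose one element of $X$, and pair up the chosen elements within blocks, leaving at most one per block unpaired. In total we get at least $\frac12(\frac k{40}-\frac k{200})=\frac k{100}$ disjoint edges of $G$ inside $S$.

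\medskip\noindent
{\em Step 5: the matching.} Mark each edge of $G$ independently with probability $\frac1{2d}$. Keep the marked edges that meet no other marked edge, and complete them to a perfect matching $M$ of $[n]$ uniformly at random.

Fix $S\in\cF'$ and $h$ disjoint edges of $G$ inside it. The probability that these are exactly the marked edges that touch $S$ is at least
\[
(2d)^{-h}\left(1-\frac1{2d}\right)^{2kd}\ge(2d)^{-h}4^{-k}.
\]
In this event the $h$ edges are kept, and the other $2(k-h)$ members of $S$ are left for the random completion. A uniformly random perfect matching on $n'\le n$ numbers closes a given set of size $2j$ with probability $\prod_{i=1}^j\frac{2i-1}{n'-2i+1}\ge j!/n^j$. As $(k-h)!\ge k^{k-h}e^{-k}$,
\[
\Pr[M\mbox{ closes }S]\ge(2d)^{-h}4^{-k}e^{-(k-h)L-k}\ge e^{-kL+0.3hL-O(k)}.
\]
By~(\ref{eq:size}), the expected number of members of $\cF'$ that $M$ closes is at least
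\[
e^{(0.003-0.0008)kL-O(k)}\ge e^{kL/1000}.
\]
Some matching attains this expectation.
\end{proof}

\subsection{The two strategies}

We begin with Bob, that is, with part~1 of Theorem~\ref{thm:main}.

\medskip

\begin{proof}
Fix a strategy for Alice with $s$ bits. Let $\delta_0=\delta/9$ and
\[
k=\left\lceil\frac{Cr}{\ln(N/r)}\right\rceil,
\]
where $C$ is a large constant and $c$ is small enough to ensure that $\ln(N/r)\ge2C$. Since $r\ge\log N$, we have $C\le k\le r$. Hence $L=\ln(n/k)\ge\ln(N/r)\ge2C$ and $kL\ge Cr$. For large enough $C$, we have $k,L\ge c_0$ and, with $D=\eps kL$,
\begin{equation}
\label{eq:par}
e^{-D}\le2^{-s}\delta_0,\qquad 2^{2s}(2e)^ke^{-kL/1000}\le\delta_0^2.
\end{equation}

\noindent{\em Viable positions.} Call a position $S$ of order $j$ {\em viable} if there is a state from which Alice, starting round $j+1$ at $S$, ties against random Bob with probability at least $\delta_0$. Let $\cV_j$ be the family of these positions. Consider the blind strategy of order $j$ that runs Alice from a uniformly random state, and that switches to an arbitrary permitted rule if she is about to repeat a number of the transcript. It has $\sigma(S)\ge2^{-s}\delta_0$ for all $S\in\cV_j$. By Lemma~\ref{lem:count},
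\begin{equation}
\label{eq:viable}
|\cV_j|\,(2j/n)^j\le2^s(2e)^j/\delta_0.
\end{equation}

\noindent{\em The matchings.} As long as some perfect matching closes at least $e^{kL/1000}$ of the remaining members of $\cV_k$, remove these members and call them a {\em group}. For every $S$ in the group, let $M_S$ be this matching. Let $\cF$ be the family that remains at the end. It satisfies condition~(a) of Lemma~\ref{lem:main} by~(\ref{eq:par}), and it violates the conclusion. Hence it covers less than an $e^{-D}\le\delta_0$ fraction of $[n]^k$. For every position $S$ of order at most $k$ that is not in a group, choose $M_S$ independently and uniformly among the matchings that close $S$.

\medskip\noindent{\em Bob's strategy.} Choose $T=(u_1,\ldots,u_k)$ uniformly from $[n]^k$. We will later fix $T$ and the matchings, so that they are part of the description of the strategy. In round $j$ of the {\em opening}, Bob declares $u_j$ if it is undeclared, and otherwise he declares the smallest undeclared number. The position $S_j$ after round $j$ therefore contains $u_1,\ldots,u_j$. The opening ends after the first round $j\ge1$ for which $S_j$ is not viable or $j=k$. From then on Bob follows the mirror strategy of $M_{S_j}$. He never repeats a number, so he wins unless the game is tied.

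\medskip\noindent{\em The probability of a tie.} If Alice has not already lost, the opening ends in a position $S$ of one of three kinds.

\begin{enumerate}
\item $S$ is not viable. The matching $M_S$ is independent of the opening, so Alice now faces random Bob. Whatever her state is, she ties with probability less than $\delta_0$.

\item $S\in\cF$. Then $\cF$ covers $T$, which happens with probability at most $\delta_0$.

\item $S$ belongs to a group. Fix a group, its matching $M$, and a state $x$ of Alice. Run Alice from $x$ in rounds $k+1,\ldots,N$, answering each of her numbers with its partner under $M$. This experiment does not depend on the member $S$ of the group. It is a tie from $S$ exactly when the set of numbers declared in it is $[n]\setminus S$, and these events are disjoint for different $S$. Summing over the states, we obtain
\[
\sum_{S\mbox{\scriptsize\ in the group}}\max_x\Pr[\mbox{tie from $S$ and $x$}]\le2^s.
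\]
The opening ends in a given $S$ of order $k$ with probability at most $(2k/n)^k$, and there are at most $|\cV_k|e^{-kL/1000}$ groups. By~(\ref{eq:viable}) and~(\ref{eq:par}), ties of this kind have total probability at most
\[
2^s\,(2k/n)^k\,|\cV_k|\,e^{-kL/1000}\le\delta_0.
\]
\end{enumerate}
So the probability of a tie, averaged over $T$ and the matchings, is at most $3\delta_0=\delta/3$.

\medskip\noindent{\em Bob's memory.} Let $V$ be the total number, over $1\le j\le k$, of positions in $\cV_j$ that contain $u_1,\ldots,u_j$. By~(\ref{eq:viable}), $\E V\le2\cdot2^s(2e)^k/\delta_0$. By two applications of Markov's inequality, we can fix $T$ and the matchings so that the probability of a tie is at most $\delta$ and $V\le6\cdot2^s(2e)^k/\delta_0$. Bob is now deterministic.

He stores Alice's last number, and the position reached in the most recent round of the opening. This position also tells him whether the opening has ended. It is either empty, or is obtained by adding two numbers to the empty position or to one of the $V$ positions counted above. Hence Bob needs $O(n^3(V+1))$ states, which is $s+O(k+\log(N/\delta))$ bits. Since $k=O(r/\log(N/r))$, this is the required bound.
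\end{proof}

For part~2 we use the theorem of Feige~\cite[Theorem~1]{F}, which in our terminology reads as follows. There is a distribution over deterministic strategies for Alice with $O((\log N)^3)$ bits (one for each list of matched pairs) such that, against every Bob, a strategy drawn from it loses with probability at most $\frac1N$. We sparsify this distribution by the sampling argument of Newman~\cite{N}.

\medskip

\begin{proof}
We may assume that $m\le2N$, since otherwise Alice can store the set of declared numbers. Counting transition tables shows that Bob has $\exp(O(2^mN^3))$ deterministic strategies with $m$ bits. Draw $R$ strategies for Alice independently from Feige's distribution. By Hoeffding's inequality, a fixed deterministic Bob beats more than a $\frac2N$ fraction of them with probability at most $\exp(-2R/N^2)$. So for some $R=O(2^mN^5)$ there is a sample in which this happens for none of the deterministic $m$-bit strategies.

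Fix such a sample. Alice chooses one of its members uniformly at random, stores the index, and follows that strategy. This takes $\log R+O((\log N)^3)=m+O((\log N)^3)$ bits. A randomized strategy for Bob is a mixture of deterministic ones with the same states, so it too wins with probability at most $\frac2N$.
\end{proof}

\section{Discussion}

In part~1 of Theorem~\ref{thm:main}, Bob's strategy depends on Alice's strategy, though not on her coins or her state. Some dependence is necessary. By Feige's theorem and averaging, every fixed Bob is held to a winning probability of $\frac1N$ by some deterministic Alice with $O((\log N)^3)$ bits.

We add remarks on three related models.

\begin{description}

\item[Auxiliary random string.] In this model of~\cite{F}, Alice has $s$ bits of work space and a secret read-only random string of length $\ell$. The string can be regarded as part of her state. So for $(\log N)^3\ll m\ll N$ she needs $\ell+s\ge(1-o(1))m$ in order to avoid losing, with constant probability, against every $m$-bit Bob. The proof of part~2 shows that $\ell=m+O(\log N)$ and $s=O((\log N)^3)$ suffice. Thus almost all of the memory of an asymptotically optimal Alice can be a secret key that never changes.

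\item[Quantum memory.] Part~1 also holds if Alice keeps $s$ qubits between moves, with the moves and Bob remaining classical. The bound on her memory was used only in~(\ref{eq:viable}), in condition~(a) for $\cF$, and in the sum over a group. In each place we need only that the probability of an event from any state is at most $2^s$ times its probability from one fixed mixture of states. The maximally mixed state has this property, because every density matrix is at most the identity.

\item[Uniform deterministic strategies.] Against a deterministic Alice, a nonuniform Bob can simply have a winning line built in. A uniform Bob is obtained by shortening the opening in the argument of~\cite{GS}. Let Alice be computable in space $s$, where $\log N\le s\le cN$, and let $k$ be least with $(N/k)^k>(n+1)2^s$. For each $k$-set, consider the $k$-round opening in which Bob declares its least undeclared member, or the least undeclared number if there is none. These openings reach at least $\binom nk/\binom{2k}k\ge(N/k)^k$ positions, and more than $n+1$ of these occur with the same state of Alice. Among more than $n+1$ even subsets of $[n]$, some two, $S\ne S'$, have an even intersection (the Oddtown theorem, see~\cite[Corollary~4]{GS}). Bob mirrors on the complement of $S\cup S'$, pairing consecutive elements. The two games then agree up to the first move in which Alice repeats a number of this complement or enters $S\cup S'$, and that move loses at least one of them. Exhaustive search finds the pair and the winning opening in space $O(s+k\log(N/k))=O(s)$.

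\end{description}

For randomized Alice, both of our strategies are obtained by the probabilistic method, and we do not know whether the same threshold is attained by uniform strategies. We also do not know whether the term $r/\log(N/r)$ in Bob's memory can be replaced by a polylogarithmic one.

\end{document}
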